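# Beyond D-FUSEr: Optimal Iterative Refinement via Penalizing Only Shared Mistakes

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative refinement lets a language model revise its answer after seeing how earlier samples voted. However, once one answer dominates, new samples may repeat it, and the vote stops gathering evidence. The diverse failure reward of D-FUSEr (Baek et al., 2026) is meant to counter this collapse. We ask where refinement ends up when every round follows the policy that the reward itself selects, and we answer in a Bayesian model with $m$ answers and $n$ samples per round. First, we show that D-FUSEr reduces collapse but cannot remove it. Its worst-case long-run accuracy is **exactly $m/(3m-2)$** when answers are scored against the current round, and at most $1/m$ when they are scored against the previous round. Second, we introduce a **shared-mistake reward**, which has no correctness bonus and penalizes a wrong answer only when all its reference samples repeat it. On every separated task, its single-sample error in round $t$ is $\Theta(1/t)$ and its majority-vote error is $\Theta(t^{-\lceil n/2\rceil})$. No policy, however trained, can sustain a faster rate for either error.

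## 1. Introduction

Two common ways to spend inference-time compute are to take a majority vote over many samples (Wang et al., 2023) and to revise an answer over several rounds (Madaan et al., 2023). Baek et al. (2026) combine them in *distributional reflection*, where each round sees the vote counts of the round before. They train it with a *diverse failure reward*, which gives half credit to a wrong answer that avoids the most common mistake.

One motivation for that reward is that refinement can lock onto a wrong answer. Their analysis of refinement, however, covers one round and three answers, and it takes the model's updating rule as given. In a trained model, the updating rule is a consequence of the reward. This raises a question: *if every round follows the policy that the reward selects, does refinement reach the correct answer, and how fast?*

**Contributions:** We study this question in a model where each sample has a private, imperfect line of reasoning, and all samples may share a systematic bias.

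First, we determine what diverse failure achieves (Table 1). Scored against the current round, it raises worst-case long-run accuracy from $1/m$ to more than $1/3$, however weak the individual samples are. Scored against the previous round, as in the original training pipeline, it has no such guarantee. In both forms, the fixed bonus for being correct keeps the error bounded away from zero on every task.

Second, we show that removing the bonus gives optimal refinement. It suffices to pay every sample 1, except when all $n\ge2$ samples give the same wrong answer. This rule needs no knowledge of the prior, the quality of the reasoning, or the round number. It attains the best possible rates for single-sample and majority-vote error at the same time.

| Reward | Reference samples | Worst-case long-run accuracy |
|---|---|---|
| Any | previous round | at most $1/m$ |
| Correctness only | unused | $1/m$ |
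| D-FUSEr | current round | $m/(3m-2)$ |
| Best reward paying errors at most $\lambda<1$ | current round | $(1+\lambda(m-2))/(m-\lambda)$ |
| Shared-mistake (ours) | current round | $1$, at the optimal rate |

*Table 1.* Majority-vote accuracy in the sense of Definition 4.2.

## 2. Preliminaries

A *task* has a hidden state $\omega$, drawn once from a positive prior on a finite set $\Omega$. The state determines the correct answer $y(\omega)\in[m]$, where $m\ge2$ and $y$ is onto. Each sample privately draws a fresh *signal* $s\sim\mu_\omega$ from a finite set $S$, representing its own reasoning. All $\mu_\omega$ are strictly positive, so
$$L:=\max_{\omega,\omega',s}\mu_\omega(s)/\mu_{\omega'}(s)<\infty .$$
Several states may have the same correct answer. For instance, $\omega$ can also specify a tempting wrong answer, which makes errors correlated across samples.

**Iterative refinement.** In round $t$, each of $n$ samples sees a context $H_t$ and its own signal, and independently answers $Z\sim\sigma(\cdot\mid H_t,s)$. At a given context, the answer distribution in state $\omega$ is
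$$p^\omega_j:=\sum_s\mu_\omega(s)\,\sigma(j\mid s).$$

**Majority vote aggregation.** The vote returns the most frequent answer of the round, with uniform tie-breaking. Let $\mathrm{Err}^{\rm MV}_t$ be the probability that it is wrong in round $t$, and let $\mathrm{Err}_t$ be the same probability for one sample. We write $h:=\lceil n/2\rceil$.

## 3. Methodology

### 3.1. Reflection with a Transcript

We let $H_t$ contain the vote counts of all earlier rounds. Some memory beyond the last round is needed. A fixed policy that reads only the last counts is a time-invariant finite-state machine, and such a machine has long-run average error bounded away from zero when likelihood ratios are bounded (Hellman & Cover, 1970).

Given the context, let $b_\omega$ be the posterior probability of state $\omega$, and $\beta_j$ that of answer $j$. The *leader* $a$ maximizes $\beta_j$, and the *doubt* is $d:=1-\beta_a$. We also set $p_j:=\sum_\omega b_\omega p_j^\omega$.

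### 3.2. Trained Policies

A reward $r(j,y,N)$ scores answer $j$ using the correct answer $y$ and the counts $N$ of some reference answers. Baek et al. use two kinds of reference:

- A **frozen** reference is the previous round, and is empty in round 1. Their training uses this kind.
- A **live** reference consists of $k\ge1$ other independent samples from the current policy at the same context. Their Section 4.2 analyzes this kind.

Let $U(j,\omega)$ be the expected reward of answer $j$ in state $\omega$. A policy is **trained** if, at every reachable context and every signal $s$, it uses only answers that maximize
$$u_j(s):=\sum_\omega b_\omega\,\mu_\omega(s)\,U(j,\omega).$$
These are the fixed points of policy improvement when each round is trained on its own reward. They exist by Kakutani's theorem, applied one context at a time.

A reward is **$\lambda$-capped** if it pays 1 for a correct answer and between 0 and $\lambda<1$ for a wrong one. The D-FUSEr reward (their Section 3.3) is $\frac12$-capped. It pays $\frac12$ for a wrong answer when the reference contains a mistake and the answer differs from the most common one. Other wrong answers get 0.

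### 3.3. Shared-Mistake Reward

With a live reference of size $k$, define
$$r_{\rm share}(j,y,N):=1-\mathbf 1\{j\ne y\text{ and }N_j=k\}.$$
When $k=n-1$, the other samples of the round can serve as the reference, and only unanimous mistakes are penalized.

A trained policy uses only answers that minimize
$$\ell_j(s):=\sum_{\omega:\,y(\omega)\ne j}b_\omega\,\mu_\omega(s)\,(p_j^\omega)^k. \tag{1}$$
Up to a factor $k+1$, these losses are the partial derivatives in $\sigma(j\mid s)$ of the convex function $\sum_\omega b_\omega\sum_{j\ne y(\omega)}(p_j^\omega)^{k+1}$. Trained policies are therefore exactly its minimizers at each context. For $k=1$, this function is an unnormalized form of the *error concentration* that Baek et al. report as a diagnostic.

Without signals, the minimizer is $p_j\propto(1-\beta_j)^{-1/k}$, so dissent continues as long as any doubt remains. The main difficulty is to prove that, with signals, this dissent carries information.

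## 4. Theory

We first analyze rewards with a correctness bonus, then the shared-mistake reward, and finally the limits on all methods. Proofs appear in Appendix A.

**Definition 4.1 (Separation).** Let $K_j$ be the convex hull of $\{\mu_\omega:y(\omega)=j\}$. A task is

- *pairwise separated* if the sets $K_j$ are disjoint;
- *separated* if each $K_j$ is disjoint from the convex hull of the others;
- *full rank* if the $\mu_\omega$ are linearly independent.

Each condition implies the one before it, and full rank is generic when $|S|\ge|\Omega|$.

**Definition 4.2 (Worst-Case Long-Run Accuracy).** For fixed $m$ and $n$, let $A(r)$ be the infimum of $\liminf_t(1-\mathrm{Err}^{\rm MV}_t)$ over full-rank tasks and policies trained with $r$.

### 4.1. Diverse Failure and Collapse

**Proposition 4.3 (Two Causes of Collapse).**

1. *For every $\lambda$-capped reward, every task and every trained policy, $\inf_t\mathrm{Err}^{\rm MV}_t>0$.*
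2. *Every reward with a frozen reference has $A(r)\le1/m$.*

A live reference avoids the second cause, and the resulting gain can be computed exactly.

**Theorem 4.4 (Exact Value of Diverse Failure).** *For all $n,k\ge1$, the D-FUSEr reward with a live reference has*
$$A(r)=\frac{m}{3m-2}.$$
*The largest value of $A(r)$ among $\lambda$-capped rewards is $\frac{1+\lambda(m-2)}{m-\lambda}$. It is attained by $r_\lambda:=\lambda r_{\rm share}+(1-\lambda)\mathbf 1\{j=y\}$.*

At $\lambda=\frac12$ the best value is $m/(2m-1)$. D-FUSEr falls short of it because it pays nothing for dissent from a unanimous correct reference.

### 4.2. Shared Mistakes and Majority-Vote Error

**Theorem 4.5 (Rates of the Shared-Mistake Reward).** *On a separated task, every policy trained with $r_{\rm share}$ satisfies*
$$\mathrm{Err}_t=\Theta(1/t),\qquad \mathrm{Err}^{\rm MV}_t=\Theta\big(t^{-\min(k,h)}\big),$$
*with constants depending only on the task, $n$ and $k$. On a pairwise separated task, both errors tend to zero.*

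In particular, the first $T$ rounds contain $O(\log T)$ wrong answers in expectation. After merging runs of identical rounds, the transcript therefore has only $O(\log T)$ expected entries.

### 4.3. Optimality

The rates, the reference size and the condition for convergence are all best possible.

**Theorem 4.6 (Limits of Refinement).**

1. *On every task, every policy, trained or not, has $\limsup_t t\,\mathrm{Err}_t>0$ and $\limsup_t t^{h}\,\mathrm{Err}^{\rm MV}_t>0$.*
2. *Let $m=2$. Suppose a live reward with $k$ references never pays the wrong answer more than the correct one, and for each $y$ pays it strictly less for some $N$. Then every trained policy has $\mathrm{Err}^{\rm MV}_t=\Omega(t^{-k})$.*
3. *If two of the sets $K_j$ intersect, there is a prior, possibly with zero entries, under which every reward has a trained policy with $\mathrm{Err}^{\rm MV}_t\ge\frac12$ for all $t$.*

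## 5. Example: Two Answers

Consider the classical herding task. Here $\Omega=S=\{1,2\}$, the prior is uniform, and a signal matches the state with probability $L/(L+1)$, where $L>1$.

Peres et al. (2018) let agents follow their own signals with probabilities scheduled in advance. They prove that the optimal error over such schedules is $\kappa_\star/t$, in the sense of $\inf\limsup_t t\,\mathrm{Err}_t$, where
$$\kappa_\star=\frac{1}{1+g\log g-g},\qquad g=\frac{L-1}{\log L}.$$
Their near-optimal schedules are tuned to $L$ and make about $\kappa_\star\log T$ mistakes in $T$ steps. The shared-mistake reward makes fewer without tuning, because its dissent adapts to the current doubt.

**Proposition 5.1 (A Smaller Leading Constant).** *On this task, with $k=1$ and any $n$, the expected number of wrong answers in the first $T$ rounds is at most $(\kappa+o(1))\log T$, where*
$$\kappa=\frac{1+1/L}{L-1-\log L}<\kappa_\star .$$

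For signals that are right two times out of three, $\kappa\approx4.9$ and $\kappa_\star\approx11.6$.

## 6. Related Works

**Diversity Rewards for LLMs.** Tang et al. (2025) train directly for multi-sample objectives such as majority vote. Liu et al. (2026) use the diversity of errors within a rollout group. Mohri et al. (2026) derive collision penalties and their polynomial generalizations, and our reward is such a penalty restricted to wrong answers. These works concern a single round of sampling. Estornell & Liu (2024) show how majorities reinforce themselves in multi-round debate. We study how the reward determines the limit and speed of a multi-round process.

**Social Learning.** Collapse is an information cascade (Banerjee, 1992; Bikhchandani et al., 1992), and Proposition 4.3(1) adapts the classical argument. The limit-belief method behind Theorem 4.4 follows Smith & Sørensen (2000). Mann & Helbing (2017) reward correct minorities to preserve diversity of information.

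The closest work on incentives is Eyster et al. (2014), who show that a cost for copying predecessors can restore learning or produce uninformative cycles. Ivanik & Lukyanov (2026) extend this to costly signals. Proposition 4.3(2) is a version of that cycling. These results concern two actions and, to our knowledge, do not establish optimal rates.

The closest work on rates is Peres et al. (2018), from whom we borrow the use of fractional powers of likelihood ratios. Their dissent is prescribed, as is that of Cheng et al. (2018), who ask how selfish agents could be given incentives to learn. Theorem 4.5 obtains the optimal rate from one fixed incentive. It allows any number of answers and correlated errors, and it also identifies the optimal majority-vote exponent.

## 7. Conclusion

We analyzed distributional reflection under the updating rule that its reward induces. Diverse failure gives a long-run guarantee independent of the number of answers, provided that it is scored against the current round. The remaining collapse comes from the correctness bonus. Penalizing only shared mistakes removes it and gives the optimal rates.

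**Limitations.** Our results are theoretical. They assume exact optimization, finitely many hidden states, and signals that are independent given the state. The constants can grow exponentially in $n$ and $k$, and dissent can lower accuracy in early rounds. Optimality concerns rates sustained over all rounds, so a policy that knows which round is last can do better in that round. We leave open the exact rate for tasks that are only pairwise separated.

## A. Deferred Proofs

### A.1. Conventions

The positive constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on the task, $n$ and the reward. Norms are $\ell_1$ norms, and $Q:=|\Omega|$. We use three facts.

**(F1)** Since $p_j^\omega\le Lp_j^{\omega'}$, we have $p^\omega_j\asymp p_j$. One round multiplies each $b_\omega$, and the odds of each answer, by a factor in $[L^{-n},L^n]$. In particular, all posteriors stay positive.

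**(F2)** The posterior is a martingale, so the doubt $d_t=\min_j(1-\beta_j)$ at $H_t$ is a supermartingale. The vote in round $t$ depends only on $H_{t+1}$ and independent tie-breaking, so $\mathrm{Err}^{\rm MV}_t\ge\mathbb E\,d_{t+1}$.

**(F3)** Let $I_t$ be the mutual information between $\omega$ and one answer at context $H_t$. The counts are sufficient for the answers of a round, so the chain rule gives $\sum_t\mathbb E\,I_t\le\log Q$.

A *weak task* has $\Omega=S=[m]$, $y(\omega)=\omega$, and $\mu_\omega(s)=(1-\zeta)/m+\zeta\mathbf 1\{s=\omega\}$ for a small $\zeta>0$. It is full rank, and the posterior after one signal tends to the prior as $\zeta\to0$.

### A.2. Proof of Proposition 4.3

*Proof.* **Part (1).** Suppose a sample assigns probability $z$ to the leader after seeing its signal. The leader earns at least $z$, and any other answer earns at most $\lambda z+1-z$. So the leader is strictly best when $z/(1-z)>1/(1-\lambda)$.

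This holds for every signal once the public odds of the leader exceed $L/(1-\lambda)$. From then on all samples give that answer, and the posterior never changes. By (F1), the odds of an answer never exceed the larger of their initial value and $L^{n+1}/(1-\lambda)$. Hence $d_t\ge c$, and (F2) applies.

**Part (2).** There are finitely many count vectors $N$. Choose a prior $b$ on $[m]$ within $\varepsilon$ of uniform that avoids all the nontrivial hyperplanes
$$\textstyle\sum_y b_y\big(r(i,y,N)-r(j,y,N)\big)=0 .$$
On a sufficiently weak task with this prior, the set of best answers for each $N$ does not depend on the signal. Always choosing the smallest best answer is then a trained policy. It reveals nothing, so its accuracy is at most $1/m+\varepsilon$.

For a $\lambda$-capped reward, every hyperplane with $i\ne j$ is nontrivial, so this is the only trained policy. $\square$

### A.3. Proof of Theorem 4.4

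*Proof.* We use the following lemma.

**Lemma A.1.** *Fix a full-rank task and a policy trained with live D-FUSEr or with $r_\lambda$. Almost surely, at every limit point $(b,\sigma)$ of the posteriors and round policies, $\sigma$ gives a single answer $i$. This answer maximizes $\sum_\omega b_\omega U(\cdot,\omega)$.*

When all references equal $i$, answer $i$ earns $\beta_i$. Another answer $j$ earns $\beta_j+\frac12(1-\beta_i-\beta_j)$ under D-FUSEr, and $\lambda+(1-\lambda)\beta_j$ under $r_\lambda$. Some $j\neq i$ has $\beta_j\ge(1-\beta_i)/(m-1)$. Lemma A.1 therefore gives, respectively,
$$\beta_i\ge\frac m{3m-2}\qquad\text{and}\qquad\beta_i\ge\frac{1+\lambda(m-2)}{m-\lambda}. \tag{2}$$
The conditional accuracy of the vote is continuous in $(b,\sigma)$ and equals $\beta_i$ at each limit point. Compactness and Fatou's lemma give the lower bounds on $A(r)$.

For the upper bounds, take a sufficiently weak task. Let $\beta_1$ slightly exceed the relevant threshold in (2), and let the other answers be equally likely. Under D-FUSEr, the payoffs above show that always answering 1 is a trained policy. Under any $\lambda$-capped reward, answer 1 earns at least $\beta_1$ and answer $j$ at most $\lambda+(1-\lambda)\beta_j$, so the same holds at the second threshold. The accuracy of this policy is $\beta_1$. $\square$

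*Proof of Lemma A.1.* The optimality conditions are closed, so they hold at $(b,\sigma)$. By (F3), $I_t\to0$ almost surely. By continuity of mutual information, $p^\omega=p$ whenever $b_\omega>0$. With $u:=\max_ju_j$, this gives
$$\sum_su(s)=\sum_j\sum_s\sigma(j\mid s)u_j(s)=\sum_jp_j\sum_su_j(s).$$
Hence $u_j=u$ for every $j$ with $p_j>0$. In particular, each such $j$ maximizes the average reward $\sum_su_j(s)$.

Suppose that $p$ has at least two answers in its support. For any two of them, $i$ and $j$, full rank gives $U(i,\omega)=U(j,\omega)$ whenever $b_\omega>0$. This equality fails when $y(\omega)=j$. So $\beta_j=0$ throughout the support of $p$.

These answers then earn at most $\lambda$, where $\lambda=\frac12$ for D-FUSEr. All references are wrong, and an answer $l$ with $\beta_l>0$ never appears among them. It therefore earns $\beta_l+\lambda(1-\beta_l)>\lambda$, a contradiction. $\square$

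### A.4. Proof of Theorem 4.5

We state four lemmas. The first three concern policies trained with $r_{\rm share}$.

**Lemma A.2 (Dissent Tracks Doubt).** *For every $j$, we have $\|\ell_j\|\asymp p_j^k(1-\beta_j)\asymp d$. Hence $p_j\ge c\,d^{1/k}$ for all $j$, and $p_j\le C\,d^{1/k}$ for $j\ne a$.*

Call a state *$\tau$-relevant* if $b_\omega(1-\beta_{y(\omega)})\ge\tau d$.

**Lemma A.3 (Dissent Is Informative).** *For a separated task, there is $\tau>0$ such that at every context, some $\tau$-relevant states $\omega,\omega'$ and some answer $j$ satisfy*
$$|p_j^\omega-p_j^{\omega'}|\ge\tau p_j.$$
*For a pairwise separated task and any $\delta>0$, the same holds at all contexts with $d\ge\delta$, with $\tau$ depending on $\delta$.*

**Lemma A.4 (Doubt Contracts).** *For a separated task, there is $M$ such that, with $\eta:=1/(6Q)$,*
$$\mathbb E[d_{t+T}\mid H_t]\le(1-\eta)\,d_t\qquad\text{whenever } T\ge Md_t^{-1/k}.$$

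**Lemma A.5 (Speed Limit).** *Suppose a policy has $\max_jp_j\ge1-Cd^{1/k}$ at every context. Then $\mathbb E\,d_t^{-1/k}=O(t)$.*

*Proof of Theorem 4.5.* **Upper bounds.** Suppose $\mathbb E\,d_t\le\varepsilon\le1$, and put $T=\lceil M(\varepsilon/2)^{-1/k}\rceil$. Apply Lemma A.4 when $d_t\ge\varepsilon/2$, and (F2) otherwise. This gives
$$\mathbb E\,d_{t+T}\le(1-\eta)\,\mathbb E\,d_t+\eta\varepsilon/2\le(1-\eta/2)\,\varepsilon .$$
Iterate from $\varepsilon=1$. The waiting times grow geometrically, so level $\varepsilon$ is reached in $O(\varepsilon^{-1/k})$ rounds. Since $\mathbb E\,d_t$ is nonincreasing, $\mathbb E\,d_t\le Ct^{-k}$.

At a given context, the leader is wrong with probability $d$. In any state where it is right, each sample errs independently with probability $O(d^{1/k})$, by Lemma A.2. The vote errs only if at least $h$ samples do. The two conditional errors are therefore
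$$O(d^{1/k})\qquad\text{and}\qquad O\big(d^{\min(1,h/k)}\big). \tag{3}$$
Jensen's inequality gives both upper bounds.

**Lower bounds.** Lemmas A.2 and A.5 and Jensen's inequality give $\mathrm{Err}_t\ge c\,\mathbb E\,d_t^{1/k}\ge c/t$. With (F2), they also give $\mathrm{Err}^{\rm MV}_t\ge ct^{-k}$.

Next fix any policy, state and context, with single-sample error $e$. Some wrong answer has probability at least $e/m$. If the first $h$ samples all give it, the vote errs with probability at least $\frac12$. By Jensen's inequality,
$$\mathrm{Err}^{\rm MV}_t\ge\tfrac12\,(\mathrm{Err}_t/m)^h. \tag{4}$$
So $\mathrm{Err}^{\rm MV}_t\ge ct^{-h}$ as well.

**Pairwise separation.** When $d_t\ge\delta$, the two states of Lemma A.3 have posterior at least $\tau\delta$. Their answer distributions differ by at least $c\tau\delta^{1/k}$. By Pinsker's inequality, $I_t$ is then bounded below by a positive function of $\delta$. So (F3) gives
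$$\textstyle\sum_t\Pr(d_t\ge\delta)<\infty. \tag{5}$$
Hence $d_t\to0$ in probability, and (3) finishes the proof. $\square$

*Proof of Lemma A.2.* Put $\mu:=\sum_\omega b_\omega\mu_\omega$ and $w_j:=p_j^k(1-\beta_j)$. By (1) and (F1), $\ell_j(s)\asymp\mu(s)w_j$.

If $p_i>0$, then $i$ minimizes the loss at some signal, so $0<w_i\le Cw_j$ for all $j$. Thus every answer is used, and all the $w_j$ are comparable. We have $w_a\le d$, while an answer with $p_i\ge1/m$ has $w_i\ge d/m^k$. So $w_j\asymp d$ for all $j$. The last claim uses $1-\beta_j\ge\frac12$ for $j\ne a$. $\square$

*Proof of Lemma A.3.* Suppose the conclusion fails at some context for a given $\tau\le1/(mQ)$. The implied constants below do not depend on $\tau$ or $\delta$.

The likeliest state with answer $a$ is relevant. Let $q$ be its answer distribution. Then $p_j^\omega=q_j(1+O(\tau))$ for all relevant $\omega$ and all $j$.

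**Step 1: all answers have nearly the same loss at every signal.** Write $\ell_i=\sum_\omega\alpha_{\omega i}\mu_\omega$, where $\alpha_{\omega i}=b_\omega(p_i^\omega)^k\mathbf 1\{y(\omega)\ne i\}$. These coefficients sum to $\|\ell_i\|\asymp d$. If $\omega$ is not relevant and $y(\omega)\ne i$, Lemma A.2 gives
$$\alpha_{\omega i}\le\frac{C\tau d^2}{(1-\beta_{y(\omega)})(1-\beta_i)}=O(\tau d),$$
because one factor in the denominator is at least $\frac12$ and the other is at least $d$. Treating relevant and irrelevant states separately, and using $p_j^\omega\le Lq_j$ for the latter, we get for all $i,j$
$$\sum_s\sigma(j\mid s)\,\ell_i(s)=\sum_\omega\alpha_{\omega i}\,p_j^\omega=q_j\big(\|\ell_i\|+O(\tau d)\big). \tag{6}$$

We have $q_j>0$, and $\ell_j\le\ell_i$ wherever $j$ is used. So (6) gives $\|\ell_j\|\le\|\ell_i\|+O(\tau d)$ for all $i,j$, and these norms agree up to $O(\tau d)$.

Let $\ell:=\min_j\ell_j$. Summing (6) with $i=j$ over $j$ shows that $\|\ell\|$ agrees with them too. Since $\ell_j\ge\ell$, it follows that $\|\ell_j-\ell\|=O(\tau d)$. The probability vectors $\hat\ell_j:=\ell_j/\|\ell_j\|$ therefore satisfy
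$$\hat\ell_j=\hat\ell_a+O(\tau)\qquad\text{for all }j. \tag{7}$$

**Step 2: small doubt.** The vector $\hat\ell_a$ lies in the convex hull of $\bigcup_{j\ne a}K_j$. For $j\ne a$, states with an answer other than $a$ carry an $O(d)$ share of $\ell_j$, so $\hat\ell_j$ is within $O(d)$ of $K_a$. By (7), these two compact sets are within $O(\tau+d)$ of each other. On a separated task, this is impossible once $\tau$ and $d$ are below a constant $\delta>0$.

**Step 3: doubt at least $\delta$.** Let $\nu_j\in K_j$ be the law of the signal given the context and $y=j$, so that $\mu=\sum_j\beta_j\nu_j$. Irrelevant states have $b_\omega\le\tau$. Hence
$$\ell_j/q_j^k=\mu-\beta_j\nu_j+O(\tau).$$
This vector has mass $1-\beta_j+O(\tau)$, so (7) yields
$$\mu-\beta_j\nu_j=(1-\beta_j)\,\hat\ell_a+O(\tau).$$
Summing over $j$ gives $\hat\ell_a=\mu+O(\tau)$. Substituting back gives $\beta_j(\nu_j-\mu)=O(\tau)$.

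At least two answers have $\beta_j\ge\delta/m$, and their sets $K_j$ are then within $O(\tau/\delta)$ of each other. For small $\tau$, this contradicts pairwise separation. $\square$

*Proof of Lemma A.4.* Mark values at $H_t$ with $^\circ$, and let $a$ be the leader there. Let $\omega^*$ be the likeliest state whose answer $y^*$ differs from $a$, so that $b^\circ_{\omega^*}\ge d^\circ/Q$. We show that in state $\omega^*$, the leader is soon overturned with probability at least $\frac12$.

Let $\Lambda_\omega$ be the likelihood ratio of $\omega$ against $\omega^*$ for the rounds played after $H_t$. Under $\omega^*$, each $\Lambda_\omega$ is a martingale starting at 1. Let $J$ be the number of rounds until either $\beta_{y^*}\ge\frac23$ or $\sum_\omega\Lambda_\omega>4Q$. By the maximal inequality, the second event ever occurs with probability at most $\frac14$.

**Step 1: relevant states have substantial likelihood ratios.** Consider a context before stopping. Put $D:=\sum_\omega b^\circ_\omega\Lambda_\omega\le4Q$, so that $b_\omega=b_\omega^\circ\Lambda_\omega/D$.

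If $y^*$ currently leads, then $d>\frac13$. Otherwise $d\ge b_{\omega^*}$. In both cases $d\ge b_{\omega^*}/3$, so
$$dD\ge \frac{d^\circ}{3Q},\qquad d\ge c\,d^\circ. \tag{8}$$
Every state has $b^\circ_\omega(1-\beta^\circ_{y(\omega)})\le d^\circ$. A currently relevant state therefore satisfies
$$\tau d\le b_\omega(1-\beta_{y(\omega)})\le 4Q\,\Lambda_\omega\,d^\circ/D^2 .$$
Together with (8), this gives $\Lambda_\omega d\ge c\,d^\circ$. With $\gamma:=1/(2k)$, we conclude that
$$\Lambda_\omega^\gamma\,d^{1/k}=(\Lambda_\omega d\cdot d)^\gamma\ge c\,(d^\circ)^{1/k}. \tag{9}$$

**Step 2: the process stops quickly.** By Lemma A.3, some relevant $\omega$ and some $j$ have $|p_j^\omega-p_j^{\omega^*}|\ge\tau p_j/2$. Put $\rho_i:=p_i^\omega/p_i^{\omega^*}\in[1/L,L]$. Strong concavity of $\rho^\gamma$ on this interval and Lemma A.2 give
$$\sum_ip_i^{\omega^*}\rho_i^\gamma\le1-c\sum_ip_i^{\omega^*}(\rho_i-1)^2\le1-c\,d^{1/k}.$$
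In expectation under $\omega^*$, a round multiplies $\Lambda_\omega^\gamma$ by the $n$-th power of the left side.

The other terms of $V:=\sum_\omega\Lambda_\omega^\gamma$ are supermartingales. So by (9), $V$ falls by at least $c\,(d^\circ)^{1/k}$ in expectation in each round before stopping. It starts at $Q$ and is nonnegative, so $\mathbb E[J\mid\omega^*]\le C(d^\circ)^{-1/k}$.

Take $M=4C$. Let $G$ be the event that $J\le T$ and $\beta_{y^*}\ge\frac23$ at stopping. Markov's inequality gives $\Pr(G\mid\omega^*)\ge1-\frac14-\frac14=\frac12$.

**Step 3: overturning the leader reduces doubt.** Now condition only on $H_t$, so that $\Pr(G)\ge d^\circ/(2Q)$. The martingale $1-\beta_a$ starts at $d^\circ$ and is always at least $d$. On $G$, it exceeds $d$ by at least $\frac13$ at stopping. Optional stopping and (F2) give
$$\mathbb E\,d_{t+T}\le\mathbb E\,d_{t+\min(J,T)}\le d^\circ-\tfrac13\Pr(G)\le(1-\eta)\,d^\circ.\qquad\square$$

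*Proof of Lemma A.5.* In every state, the round is unanimous for the answer maximizing $p_j$ with probability $1-O(d^{1/k})$. That outcome multiplies every $b_\omega$, and hence $d$, by at least $1-O(d^{1/k})$. By (F1), every outcome multiplies $d$ by at least $L^{-n}$. Thus
$$\mathbb E\big[d_{t+1}^{-1/k}\mid H_t\big]\le d_t^{-1/k}\big(1+O(d_t^{1/k})\big)=d_t^{-1/k}+O(1).\qquad\square$$

### A.5. Proof of Theorem 4.6

*Proof.* **Part (1).** Fix states $\omega,\omega'$ with different answers, and put $E_T:=\sum_{t\le T}\mathrm{Err}_t$. At every context,
$$\mathrm{KL}(p^\omega\|p^{\omega'})\le\chi^2(p^\omega\|p^{\omega'})\le L\|p^\omega-p^{\omega'}\|\le2L^2\big(1-p^\omega_{y(\omega)}\big).$$
By the chain rule, the laws $P,P'$ of all answers through round $T$ in these two states satisfy $\mathrm{KL}(P\|P')\le CE_T$.

The Bretagnolle–Huber inequality states that $P(B)+P'(B^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $B$. Apply it to the event that the first sample of round $t\le T$ differs from $y(\omega)$. This gives $\mathrm{Err}_t\ge ce^{-CE_T}$.

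Summing over $t$ gives $E_Te^{CE_T}\ge cT$, so $E_T=\Omega(\log T)$. This rules out $\mathrm{Err}_t=o(1/t)$. Inequality (4), which holds for every policy, gives the second claim.

**Part (2).** Let $e:=\min(p_1,p_2)$, and suppose $e>0$. Every reference count vector has probability at least $(e/L)^k$ in every state. So the leader's reward advantage is at least $ce^k$ in states where it is correct, and at least $-C$ in the others.

The other answer is optimal at some signal, which forces $e^k\le Cd$. Lemma A.5, Jensen's inequality and (F2) give the claim.

**Part (3).** Give the two answers probability $\frac12$ each, and weight their states so that the two signal mixtures coincide. If the policy ignores signals, then $U(j,\omega)$ depends only on $j$ and $y(\omega)$. A signal does not change the posterior of $y$. A trained policy for the problem without signals is therefore trained here too, and it reveals nothing. $\square$

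### A.6. Proof of Proposition 5.1

*Proof.* By symmetry, let answer 1 lead, and let $d\to0$. By Lemma A.2, $0<p_2=O(d)$, so answer 1 is used on both signals. The ratio $\ell_1(s)/\ell_2(s)$ is strictly larger at $s=2$. Hence answer 2 is used only at $s=2$, where the two losses are equal. This gives
$$p_2^1=Ld\,(1+o(1)),\qquad p_2^2=Lp_2^1 .$$
The expected number of wrong answers in the round is therefore $n(L+1)d\,(1+o(1))$.

We use the potential $\Psi:=\sum_\omega b_\omega\log(b_\omega/b_{3-\omega})$ of Naghshvar et al. (2015), which lies in $[0,\log(1/d)]$. Its expected increment is always nonnegative, and equals
$$n\sum_\omega b_\omega\,\mathrm{KL}(p^\omega\|p^{3-\omega})=nLd\,(L-1-\log L)(1+o(1)).$$
So for each $\varepsilon>0$ there is $\delta>0$ with the following property: when $d<\delta$, the expected number of wrong answers is at most $\kappa+\varepsilon$ times this increment. By (5), the remaining rounds contribute $O(1)$ in total. By Lemma A.5, $\mathbb E\,\Psi_{T+1}\le\log\mathbb E\,d_{T+1}^{-1}\le\log T+O(1)$. This proves the bound.

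To compare the constants, let $\psi(v):=1+v(L-1)-L^v$ and $v_\star:=\log g/\log L$. Then $1/\kappa_\star=\psi(v_\star)$. Since $\psi(0)=0$, strict concavity gives $\psi(v_\star)<v_\star(L-1-\log L)$.

The logarithmic mean is at most the arithmetic mean, and $z\log z$ is convex, so
$$\log g\le\log\frac{L+1}2\le\frac{L\log L}{L+1}.$$
Hence $v_\star\le L/(L+1)$, which gives $1/\kappa_\star<1/\kappa$. $\square$
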